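# Hardness and Error Limits of Secure State Estimation under Attacks on a Time-varying Set of Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines what is lost when the $p$ attacked sensors of a linear time-invariant (LTI) system with bounded noise may change at every step. For a fixed attacked set, $2p$-sparse observability guarantees a bounded estimation error, and it can be checked in polynomial time if the eigenvalues are distinct. For a time-varying set, we prove that deciding whether a rational system admits any bounded-error estimator is $\Pi_2^{\mathsf P}$-complete when $p$ is part of the input, and coNP-complete for each fixed $p\ge1$. We then consider systems $(A,C)$ that admit such an estimator and have no stable eigenvalue. The optimal error of $(\rho A,C)$ grows as a power of $\rho\ge1$. For fixed $p$ and at most $n$ states, the largest exponent is $\Theta(n^{2p+1})$, compared with at most $n-1$ for a fixed attacked set. When $p$ grows with $n$, explicit integer systems have a finite optimal error that is doubly exponential in $\sqrt{n\ln n}$. All lower bounds hold with distinct eigenvalues and with every sensor observing the entire state.

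## 1. Introduction

An estimator for a cyber-physical system must often rely on sensors that an adversary can overwrite. Its designer needs to know whether the available sensors permit a bounded estimation error, and how large that bound must be. We study both questions for an LTI system with $n$ states and $m$ sensors, where the adversary selects at most $p$ sensors afresh at each step.

For a fixed attacked set, three kinds of results are available. The first concerns exact recovery without noise, which is possible precisely under $2p$-sparse observability (Fawzi et al., 2014; Shoukry and Tabuada, 2016). The second concerns bounded noise, for which detectability after removing any $2p$ sensors is the corresponding condition (Nakahira and Mo, 2018). The third concerns verification. Testing sparse observability is coNP-complete, but it is polynomial when all eigenvalues have geometric multiplicity one (Mao et al., 2021).

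Less is known for a time-varying set. Chang et al. (2015) recover the state of a noise-free system with distinct positive eigenvalues from $O(nm)$ steps. He et al. (2022) give a filter for output matrices that keep full column rank after any $2p$ rows are deleted. In a broader noise-free setting, Poe et al. (2024) show that indistinguishability under sparse inputs is determined after finitely many steps, without an explicit bound on that number. Jungers et al. (2016) prove that the related problem of observability under data losses is decidable.

Our starting point is Li et al. (2022). They assume $2p$-sparse observability and geometric multiplicity one, emphasize that this is verifiable in polynomial time, and derive an explicit error bound for a median-and-reset scheme. Their theorem also needs a contraction condition on each local observer, and they leave the fundamental limit open. It is natural to hope that a better estimator could replace that condition by an exact and tractable test while keeping a moderate error. We rule out both hopes, the first under standard complexity assumptions. Our lower bounds use systems with distinct eigenvalues in which each sensor alone observes the state.

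- **Offline complexity:** For rational systems, the existence of a secure estimator is $\Pi_2^{\mathsf P}$-complete, and it is coNP-complete for each fixed $p\ge1$ (Theorem 6).
- **Estimation performance:** For fixed $p$ and systems without stable eigenvalues, the largest finite error exponent is $\Theta(n^{2p+1})$. For growing $p$, an integer system can have a finite optimal error of at least $\exp\exp((1-o(1))\sqrt{n\ln n})$ (Corollary 9).
- **Observability requirement:** For every fixed $\varepsilon>0$, the hardness persists with more than $2pn^{1-\varepsilon}$ individually observable sensors. More than $2pn$ such sensors always permit secure estimation (Proposition 10).

Using coprime periods to enumerate Boolean assignments is due to Stockmeyer and Meyer (1973), and was applied to linear recurrences by Blondel and Portier (2002). There the initial state is given. Here the adversary chooses among all real initial states, so the construction must also exclude every unintended one. Lemma 5 does this.

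Section 2 states the problem, and Section 3 collects the tools. Section 4 contains the construction and the main results. Section 5 evaluates small instances, and Section 6 concludes.

*Notations:* The sensor set is $\mathcal I=\{1,\dots,m\}$. The $i$-th row of $C$ is $C_i$, and $C_{\mathcal I\setminus\mathcal C}$ is obtained by deleting the rows in $\mathcal C$. Unmarked norms are Euclidean or induced Euclidean norms. We write $\mathbb Z_q$ for the integers modulo $q$. An eigenvalue is stable if its modulus is less than one.

## 2. Problem Formulation

Consider the system
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k)+a(k),$$
where $x(k)\in\mathbb R^n$, $y(k)\in\mathbb R^m$ and $|\operatorname{supp}a(k)|\le p$ for every $k$. We assume $\|x(0)\|,\|w(k)\|,\|v(k)\|\le1$. Other positive bounds change the errors below by at most constant factors.

**Definition 1** (Optimal error). An estimator is any sequence of maps $(y(0),\dots,y(k))\mapsto\hat x(k)$. Define
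$$\gamma_p(A,C)\triangleq\inf_{\text{estimators}}\ \sup_{x(0),w,v,a,k}\|\hat x(k)-x(k)\|.$$
The system is *securable* if $\gamma_p(A,C)<\infty$. We write $\gamma_p^{\rm fix}$ for the same quantity when all $a(k)$ are supported in one unknown set of at most $p$ sensors. ⋄

No restriction is placed on the memory or computation of the estimator.

Recall that $(A,C)$ is $2p$-sparse observable if it stays observable after any $2p$ sensors are removed. Our examples have a stronger property, which implies both standing assumptions of Li et al. (2022).

**Definition 2** (Fully observed system). A system is *fully observed* if $m\ge2p+1$, the eigenvalues of $A$ are distinct, and every pair $(A,C_i)$ is observable. ⋄

## 3. Preliminaries on Hidden States

This section translates estimation into linear algebra by standard arguments. Lemma 1 is the classical order bound for products of linear recurrences. Lemmas 2–4 adapt the indistinguishability reasoning of Fawzi et al. (2014) and Nakahira and Mo (2018).

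**Definition 3** (Hidden state). A vector $z$ is *hidden for $T$ steps* if $|\operatorname{supp}(CA^kz)|\le2p$ for $0\le k<T$. It is *hidden* if this holds for all $T$. The *hiding time* $\tau_p(A,C)$ is the supremum of those $T$ for which some $z\ne0$ is hidden for $T$ steps. ⋄

These notions do not change when $A$ or $C$ is multiplied by a nonzero scalar. Throughout, let
$$D\triangleq\binom{n+2p}{2p+1}.$$

**Lemma 1.** *A vector that is hidden for $D$ steps is hidden.*

Call a sequence $e(0),\dots,e(k)$ *ambiguous* if $\|e(0)\|\le1$, if $\|e(t+1)-Ae(t)\|\le1$ for $t<k$, and if for each $t\le k$ there is a set $\mathcal C_t$ with
$$|\mathcal C_t|\le2p,\qquad\|C_{\mathcal I\setminus\mathcal C_t}e(t)\|\le1.$$
Let $E$ be the supremum of $\|e(k)\|$ over all $k$ and all ambiguous sequences.

**Lemma 2.** *We have $E\le\gamma_p(A,C)\le2E$. The same holds for $\gamma_p^{\rm fix}$ if $\mathcal C_t$ is required to be constant.*

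**Lemma 3.** *Suppose that $A^Tz=0$ whenever $z$ is hidden for $T+1$ steps. Put*
$$K\triangleq(T+1)(1+\|C\|)\max_{0\le t\le T}\|A^t\|.$$
*Then there is $\sigma\in(0,1]$ such that*
$$\gamma_p(\rho A,C)\le4K^3\rho^T/\sigma\quad\text{for all }\rho\ge1.$$
*For integer $A,C$, one may take $\sigma=K^{1-n}$. If the hypothesis is replaced by $2p$-sparse observability, the same conclusions hold for $\gamma_p^{\rm fix}$ with $T=n-1$.*

**Proof of Lemmas 1–3.** See Appendix A. ∎

Let $\mathcal U$ be the real generalized eigenspace of the eigenvalues of modulus at least one. For rational $A$, factor its characteristic polynomial over $\mathbb Q$. Let $\chi_+$ be the product, with multiplicities, of the irreducible factors that have a root of modulus at least one. Then $\mathcal V\triangleq\ker\chi_+(A)$ is a rational subspace containing $\mathcal U$.

**Lemma 4.** *A system is securable if and only if $\mathcal U$ contains no nonzero hidden vector. For rational $A,C$, the same holds with $\mathcal V$ in place of $\mathcal U$.*

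**Proof.** See Appendix B. ∎

## 4. Limits of Secure Estimation

### 4.1 The Ring System

The construction consists of rotating rings that carry equal total mass. Fix pairwise coprime integers $q_1,\dots,q_B$ and an integer $b$ with $1\le b<\min_iq_i$. A state is a tuple $z=(c,f_1,\dots,f_B)$, with $c\in\mathbb R$ and $f_i:\mathbb Z_{q_i}\to\mathbb R$, such that
$$\sum_{r\in\mathbb Z_{q_i}}f_i(r)=bc,\qquad i=1,\dots,B.\tag{1}$$
The map $A$ keeps $c$ and replaces each $f_i(r)$ by $f_i(r+1)$. We use $c$ and $f_i(0),\dots,f_i(q_i-2)$ as coordinates. Then $A$ is an integer matrix, and
$$n=1+\sum_i(q_i-1),\qquad A^N=I,\qquad N\triangleq\prod_iq_i.$$

The matrix $A$ has two kinds of eigenvectors:

- **(E1)** For $\omega\neq1$ with $\omega^{q_i}=1$, take $c=0$, $f_i(r)=\omega^r$, and all other rings zero. The eigenvalue is $\omega$.
- **(E2)** Take $c=1$ and $f_i\equiv b/q_i$ for all $i$. The eigenvalue is $1$.

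By coprimality, these are $n$ distinct eigenvalues. By the Popov–Belevitch–Hautus test, a sensor observes the whole state exactly when it vanishes on none of these eigenvectors. Moreover $\mathcal U=\mathbb R^n$, so securability means that no nonzero vector is hidden.

Define $S(z)\triangleq\sum_if_i(0)$, so that $S(A^kz)=\sum_if_i(k)$. By the Chinese remainder theorem, the residues of $k$ modulo the $q_i$ can be chosen independently. Also, for integers $a_i$,
$$\sum_i a_i/q_i\in\mathbb Z\quad\Longrightarrow\quad q_i\mid a_i\ \text{ for all }i,\tag{2}$$
as one sees by multiplying by $N$ and reducing modulo $q_i$.

Call a state *binary* if $c=1$ and every $f_i$ takes values in $\{0,1\}$. Each ring then contains exactly $b$ ones.

**Lemma 5.** *If $z\ne0$ and $S(A^kz)\in\{0,c,2c,\dots,Bc\}$ for all $k\ge0$, then $c\ne0$ and $z/c$ is binary.*

**Proof.** Suppose $c=0$. Then $\sum_if_i(k)=0$ for all $k$. Varying one residue at a time shows that each $f_i$ is constant, and (1) gives $z=0$. Hence $c\neq 0$, and we may scale to $c=1$.

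Now $\sum_if_i(k)$ is always an integer. Varying one residue shows that $f_i(r)-f_i(0)\in\mathbb Z$ for all $r$. Summing over $r$ and using (1) gives $q_if_i(0)\in\mathbb Z$. Since $\sum_if_i(0)\in\mathbb Z$, implication (2) gives $f_i(0)\in\mathbb Z$. Thus every $f_i$ is integer-valued.

The mean of $f_i$ is $b/q_i\in(0,1)$, so $\max f_i\ge1$ and $\min f_i\le0$. On the other hand, independence of the residues gives
$$\sum_i\max f_i\le B,\qquad\sum_i\min f_i\ge0.$$
Therefore $\max f_i=1$ and $\min f_i=0$ for every $i$. ∎

### 4.2 Complexity of Deciding Securability

A problem belongs to $\Sigma_2^{\mathsf P}$ if it has the form "there exists $u$ such that, for all $u'$, a polynomial-time test succeeds", with $u,u'$ of polynomial length. The complementary class is $\Pi_2^{\mathsf P}$. We use two known completeness results:

- Deciding whether $\exists\xi_1,\dots,\xi_d\ \forall\xi_{d+1},\dots,\xi_B:\phi(\xi)$ holds, where $\phi$ is a disjunction of terms with at most three literals each, is $\Sigma_2^{\mathsf P}$-complete (Stockmeyer, 1976).
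- Deciding whether exactly $b$ of the positive integers $g_1,\dots,g_d$ can be chosen with a given sum $g$ is NP-complete. It contains partition into two parts of equal cardinality (Garey and Johnson, 1979, problem SP12).

**Theorem 6.** *Consider deciding whether a system with rational matrices $A,C$ is securable.*

*(i) If $p$ is part of the input, the problem is $\Pi_2^{\mathsf P}$-complete. Hardness holds for fully observed systems with polynomially bounded integer entries.*

*(ii) For each fixed $p\ge1$, the problem is coNP-complete. Hardness holds for fully observed systems in which $m=2p+1$ and $A$ is a cyclic permutation matrix.*

**Proof.** We first give the two reductions and then prove membership.

*Hardness in (i).* Take a quantified formula as above. By adding an unused universal variable, assume that $B$ is even. Use the ring system with $b=2$ and with the first $B$ primes that are at least $17$. Define the linear forms
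$$X_i\triangleq\begin{cases}f_i(-1)+f_i(1),&i\le d,\\ f_i(0),&i>d.\end{cases}$$
Form a list $\mathcal L$ of *tests* consisting of:

- the form $f_i(0)$, for each $i\le d$;
- for each term of $\phi$, the sum of $c-X_i$ over its positive literals and of $X_i$ over its negative literals.

Repeat one test if necessary so that $|\mathcal L|$ is odd, and put $R=(B+1)|\mathcal L|$. The sensors are
$$\begin{aligned}&\text{guards:}&&7(S-sc),&&0\le s\le B,\ \text{each repeated }R\text{ times},\\&\text{test sensors:}&&7(S-sc)+\ell,&&0\le s\le B,\ \ell\in\mathcal L.\end{aligned}$$
Thus there are $R$ test sensors, and $m=(B+2)R$. Since $(B+1)R$ is odd, we can define $p$ by $2p+1=(B+1)R$. An output then has at most $2p$ nonzero entries exactly when at least $R+1$ sensors vanish. All dimensions and entries are polynomially bounded.

We check that the system is fully observed. In any test, the absolute values of the coefficients of the $f_i(r)$ sum to at most $6$. Hence every sensor has modulus at least $1$ on each eigenvector (E1). On (E2), its value is an integer plus
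$$\sum_i2(7+\alpha_i)/q_i$$
for some integers $|\alpha_i|\le6$. No prime $q_i\geq17$ divides $2(7+\alpha_i)$, so this value is nonzero by (2).

Let $z\ne0$ be hidden. There are only $R$ test sensors, so some guard vanishes at every time. By Lemma 5, we may assume that $z$ is binary.

For any binary state, exactly $R$ guards vanish at each time, and every test has absolute value at most $6$. A test sensor therefore vanishes exactly when $S=s$ and $\ell=0$. Consequently, a binary state is hidden if and only if some test vanishes at every time.

For $i\le d$, let $\xi_i=1$ if the two ones on ring $i$ are adjacent, and let $\xi_i=0$ otherwise. Every assignment of $\xi_1,\dots,\xi_d$ arises from a binary state. There are two kinds of times $k$:

- If $f_i(k)=0$ for some $i\le d$, then a test of the first kind vanishes at $A^kz$.
- If $f_i(k)=1$ for all $i\le d$, then $X_i(A^kz)=\xi_i$ for $i\le d$. Over these times, $(X_i(A^kz))_{i>d}$ takes every value in $\{0,1\}^{B-d}$. No test of the first kind vanishes, and a term test vanishes exactly when its term is true.

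Hence $z$ is hidden exactly when $\phi$ holds for all values of the universal variables. The system is therefore not securable if and only if the quantified formula is true.

*Hardness in (ii).* Take positive integers $g_1,\dots,g_d,g$, with $d\ge3$ and $1\le b\le d$. Put
$$n=d+1,\qquad\mu=2n,\qquad G=g+\sum_rg_r,\qquad\delta=\frac1{4n\mu G}.$$
The state is a function $f:\mathbb Z_n\to\mathbb R$, and $(Af)(r)=f(r+1)$. Define
$$c=\frac1{\mu+b}\sum_rf(r),\qquad\ell(f)=\sum_{r=1}^dg_rf(r)-gc.$$
Then $c$ is invariant under $A$, and $|\ell(f)|\le G\|f\|_\infty$. The $2p+1$ sensors are
$$f(0)\ \ (2p-1\text{ copies}),\qquad f(0)-c,\qquad f(0)-\mu c+\delta\ell(f).$$

On an eigenvector $f(r)=\omega^r$ with $\omega\ne1$, we have $c=0$ and $|\delta\ell(f)|<1$, so no sensor vanishes. On $f\equiv1$, we have $1/3<c<1/2$, and the last sensor is less than $2-\mu/3<0$. Hence the system is fully observed.

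A state $f$ is hidden exactly when
$$f(k)\in\{0,\ c,\ \mu c-\delta\ell(A^kf)\}\quad\text{for all }k\in\mathbb Z_n.\tag{3}$$
If the required subset exists, let $f(1),\dots,f(d)$ be its indicator and let $f(0)=\mu$. Then $c=1$, and (3) holds.

Conversely, let $f\ne0$ satisfy (3). Then $\|f\|_\infty\le\mu|c|+\delta G\|f\|_\infty$, so $\|f\|_\infty\le2\mu|c|$. We may therefore scale to $c=1$. Assign to each $k$ one alternative in (3) that holds. Let $u$ be the number of indices assigned the second, and let $J$ be the set assigned the third. Summing over $k$ gives
$$\mu+b=\mu|J|+u-\delta\sum_{k\in J}\ell(A^kf).$$
The last term is an integer of modulus at most $2\delta nG\mu=1/2$, so it is zero. Since $0\le u,b<\mu$, we obtain $|J|=1$ and $u=b$. For the single $k\in J$, we then have $\ell(A^kf)=0$. Thus $f(k+1),\dots,f(k+d)$ is the indicator of a subset of size $b$ and sum $g$.

*Membership.* A basis of $\mathcal V$ is computable in polynomial time, by factoring the characteristic polynomial (Lenstra et al., 1982) and applying the Schur–Cohn determinant test to each factor. If $\mathcal V=\{0\}$ or $2p\ge m$, Lemma 4 gives the answer at once.

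Otherwise, restrict $A,C$ to $\mathcal V$ and clear denominators, obtaining integer matrices $\bar A,\bar C$. By Lemmas 1 and 4, the system is not securable exactly when there are sets $\mathcal C_k$ of size $2p$ for which
$$\bar C_{\mathcal I\setminus\mathcal C_k}\bar A^kz=0,\qquad0\le k<D,\tag{4}$$
has a nonzero solution. For fixed $p$, the number $D$ is polynomial, so these sets form an NP certificate. This proves (ii).

For general $p$, we have $D\le2^{n+m}$, and a solution of (4) must be described concisely. Choose a basis of the rows of (4). Cramer's rule gives a nonzero integer solution whose nonzero entries are, up to sign, minors of these fewer than $n$ rows. By repeated squaring and division-free evaluation of determinants (Berkowitz, 1984), this solution is computed from the constant $1$ by a program with polynomially many operations $+,-,\times$.

Following Schönhage (1979), we evaluate such programs modulo small integers. A nonzero integer computed in $s$ operations has absolute value at most $2^{2^s}$. It has at most $2^s$ prime divisors, so some prime with $O(s)$ bits does not divide it. Apply this to a nonzero entry of $z$ and, for each $k$, to the product of the nonzero entries of $\bar C\bar A^kz$. With suitable polynomial bounds on all lengths, the system is then not securable exactly when the following holds:

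> There exist a program computing $z$ and a modulus $P$ with $z\not\equiv0\pmod P$ such that, for all $k<D$ and all moduli $P'$, at most $2p$ entries of $\bar C\bar A^kz$ are nonzero modulo $P'$.

The inner tests take polynomial time, so this is a $\Sigma_2^{\mathsf P}$ condition. This proves (i). ∎

**Remark 1.** Unless $\mathsf{NP}=\mathsf{coNP}$, no design condition with short, efficiently checkable certificates covers all securable fully observed systems. Unless the polynomial hierarchy collapses, no polynomial-time algorithm decides securability even with a SAT oracle.

The theorem of Li et al. (2022) is not contradicted. It requires $\|\tilde A_i-L_i\tilde C_i\|<1/(2\sqrt{n_i}+1)$ for the $n_i$-dimensional observable part $(\tilde A_i,\tilde C_i)$ of each sensor, in Jordan coordinates. In our systems $\tilde A_i$ is unitary and $\ker\tilde C_i\ne\{0\}$, so this norm is at least $1$. ⋄

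### 4.3 Optimal Estimation Error

We now assume that a secure estimator exists. The first result identifies the hiding time as the exponent with which instability enters the optimal error.

**Theorem 7.** *Let $(A,C)$ be securable.*

*(i) If $A$ has no stable eigenvalue, then $\tau\triangleq\tau_p(A,C)\le D-1$. Moreover, for $\rho\ge1$,*
$$\gamma_p(\rho A,C)=\Theta(\rho^\tau),\qquad\gamma_p^{\rm fix}(\rho A,C)=O(\rho^{n-1}),$$
*with constants depending only on $A,C,p$.*

*(ii) If $A,C$ have integer entries of modulus at most $H\geq 1$, then, whatever the spectrum,*
$$\gamma_p(A,C)\le\exp\big(O(nD\ln(2nmH))\big),$$
*with an absolute implied constant.*

**Proof.** For (i), Lemmas 1 and 4 give $\tau\le D-1$. The system is also $2p$-sparse observable, because a vector that is unobservable after removing $2p$ sensors is hidden. Lemma 3 now gives both upper bounds.

For the lower bound, use the invertibility of $A$ to choose $z\ne0$ such that $Az$ is hidden for $\tau$ steps. Consider
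$$e(t)=\frac{\rho^tA^tz}{\max\{\|z\|,\|Cz\|\}},\qquad0\le t\le\tau.\tag{5}$$
This sequence is ambiguous for $(\rho A,C)$, with $\mathcal C_0=\emptyset$ and $\mathcal C_t=\operatorname{supp}(CA^tz)$ for $t\ge1$. Since $A^\tau z\ne0$, Lemma 2 gives the claim.

For (ii), every nonzero eigenvalue is an algebraic integer, and hence has a conjugate of modulus at least one. Thus $\mathcal V=\operatorname{im}A^n$. If $z$ is hidden for $D$ steps, then $A^nz$ is a hidden vector of $\mathcal V$, so it is zero by Lemma 4. Since $D\ge n$, Lemma 3 applies with $T=D$. It yields $\gamma_p(A,C)\le4K^{n+2}$, where $K\le(D+1)(1+nmH)(nH)^D$. ∎

To approach the bound $D$, a system must keep one state hidden for a long time and yet expose every nonzero state eventually. We use the hyperplanes $\sum_i x_i=s$, which cover all vertices of a cube but one, as in the extremal problem of Alon and Füredi (1993). Lemma 5 forces every candidate trajectory to visit the uncovered vertex.

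**Theorem 8.** *Let $p\ge1$ and $m=2p+1$. Let $q_1,\dots,q_m\ge2$ be pairwise coprime, with product $N$. Equip the ring system having $B=m$ and $b=1$ with the sensors*
$$S-sc,\qquad s=0,1,\dots,2p.$$
*This system is fully observed and securable, and its hiding time is $N-1$. For all $\rho\ge1$,*
$$m^{-3/2}\rho^{N-1}\le\gamma_p(\rho A,C)<\infty,\qquad\gamma_p^{\rm fix}(\rho A,C)\le n^{O(n)}\rho^{n-1}.$$

**Proof.** Every sensor equals $1$ on (E1). On (E2) it equals $\sum_i1/q_i-s$, which is nonzero by (2). Hence the system is fully observed.

Suppose that $z\ne0$ is hidden. Some sensor vanishes at every time, so
$$S(A^kz)\in\{0,c,\dots,(m-1)c\}\quad\text{for all }k.$$
By Lemma 5, $c\ne0$ and $z/c$ is binary. The Chinese remainder theorem then gives a time with $S(A^kz)=mc$, a contradiction. Thus the system is securable. Since $A^N=I$, its hiding time is at most $N-1$.

Now let $z$ be the binary state with $f_i(0)=1$ for all $i$. Then
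$$S(A^kz)=|\{i:q_i\mid k\}|\le2p,\qquad1\le k\le N-1.$$
One sensor vanishes at each of these times, so $Az$ is hidden for $N-1$ steps.

For this state, $\|z\|=\sqrt{m+1}$ and $Cz=(m,m-1,\dots,1)^\top$, so both norms in (5) are at most $m^{3/2}$. Also $\|A^{N-1}z\|\ge1$, because $c=1$. This proves the lower bound, and finiteness follows from Theorem 7.

Finally, all powers of $A$ have entries in $\{0,\pm1\}$, and $\|C\|\le n^2$. The integer case of Lemma 3, with $T=n-1$, gives the bound on $\gamma_p^{\rm fix}$. ∎

Combining the two theorems gives the main result on the error.

**Corollary 9.** *Write $\nu=2p+1$. Let $\tau^*(n,p)$ be the largest exponent in Theorem 7(i) among securable systems with at most $n$ states, any number of sensors, and no stable eigenvalue. For each fixed $p\ge1$, as $n\to\infty$,*
$$(1-o(1))\frac{n^\nu}{\nu^\nu}\le\tau^*(n,p)\le(1+o(1))\frac{n^\nu}{\nu!}.$$
*Moreover, there is a sequence of fully observed securable systems, with $n\to\infty$, $m=2p+1<n$ and integer entries of modulus at most $2p$, for which*
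$$\gamma_p\ge\exp\exp\big((1-o(1))\sqrt{n\ln n}\big),\qquad\gamma_p^{\rm fix}\le n^{O(n)}.$$

**Proof.** The upper bound is $D-1$. By the prime number theorem, there are $\nu$ distinct primes between $(1-o(1))n/\nu$ and $n/\nu$. Using them in Theorem 8 gives the lower bound.

For the second statement, take $\rho=2$ and the first $\nu$ primes, with odd $\nu\to\infty$. The prime number theorem gives $n\sim\frac12\nu^2\ln\nu$ and $\ln N\sim\nu\ln\nu\sim\sqrt{n\ln n}$. ∎

**Remark 2.** The attack behind Theorem 8 seldom moves. The set $\mathcal C_t$ in (5) changes only when some $q_i$ divides $t$ or $t-1$. For fixed $p$ and ring lengths close to $n/\nu$, this happens at a fraction $O(1/n)$ of the steps. ⋄

### 4.4 Effect of Additional Sensors

One might try to avoid these limits by requiring much more than $2p$-sparse observability. The next result shows that a factor of nearly $n$ is needed to remove the hardness.

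**Proposition 10.** *The following hold for fully observed systems.*

*(i) Every such system with $m>2pn$ is securable.*

*(ii) For each fixed $\varepsilon>0$, deciding securability under the restriction $m>2pn^{1-\varepsilon}$ remains $\Pi_2^{\mathsf P}$-hard, and coNP-hard for each fixed $p\geq1$.*

*(iii) For fixed positive integers $p$ and $L$, an error exponent $\Omega(n^{2p+1})$ is attained with $m=L(2p+1)$.*

**Proof.** For $z\ne0$, each sensor is nonzero at least once during the first $n$ steps. If $m>2pn$, some step has more than $2p$ nonzero outputs. This proves (i).

For the other parts, start with a fully observed system whose eigenvalues lie on the unit circle. Define
$$\hat A(z_1,\dots,z_L)=(Az_L,z_1,\dots,z_{L-1}),\qquad\hat C=\operatorname{diag}(C,\dots,C).$$
If $Au=\lambda u$ and $\theta^L=\lambda$, then $(u,\theta^{-1}u,\dots,\theta^{1-L}u)$ is an eigenvector of $\hat A$ with eigenvalue $\theta$. Hence the new system is fully observed, with $Ln$ states and $Lm$ sensors.

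If $z$ is hidden for $T$ steps, then $(z,0,\dots,0)$ is hidden for $LT$ steps. Conversely, the new output at time $Lt$ contains $CA^tz_j$ for every block $j$. It follows that
$$\tau_p(\hat A,\hat C)=L\,\tau_p(A,C),$$
and in particular securability is preserved. Applying this to Theorem 8 proves (iii). Applying it to the reductions in Theorem 6 with $L=n^{\lceil1/\varepsilon\rceil}$ proves (ii), since then $L\ge(Ln)^{1-\varepsilon}$. ∎

## 5. Numerical Example

The table evaluates Theorem 8 for three small systems. Its entries come from the formulas above rather than from simulation.

| $p$ | $m$ | Ring lengths | $n$ | Exponent, fixed set | Exponent, time-varying set | Bound $D-1$ |
|---|---|---|---|---|---|---|
| 1 | 3 | 2, 3, 5 | 8 | $\le7$ | 29 | 119 |
| 1 | 3 | 9, 10, 11 | 28 | $\le27$ | 989 | 4059 |
| 2 | 5 | 3, 4, 5, 7, 13 | 28 | $\le27$ | 5459 | 201375 |

All three systems are securable. Nevertheless, with spectral radius $\rho=1.05$ and unit noise bounds, every estimator has worst-case error above $10^{20}$ for the second system and above $10^{114}$ for the third.

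## 6. Concluding Remarks

Distinct eigenvalues and $2p$-sparse observability make secure estimation against a fixed attacked set easy to certify. Against a time-varying set, they leave a $\Pi_2^{\mathsf P}$-complete existence problem. For fixed $p$, they also allow an error exponent of order $n^{2p+1}$, which is the largest possible.

These are worst-case results. The examples use eigenvalues whose ratios are roots of unity, and the estimator behind the upper bounds is not claimed to be efficient. The leading constant in Corollary 9 remains undetermined. For integer systems with fixed $p$, $m$ and entry bound, our upper and lower bounds on $\ln\gamma_p$ also differ by a factor $O(n\ln n)$.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** The tensors $(A^kz)^{\otimes(2p+1)}$ form an orbit of a linear map on the $D$-dimensional space of symmetric tensors. By the Cayley–Hamilton theorem, the first $D$ of them span all the others.

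For any set $\mathcal J$ of $2p+1$ sensors, $\prod_{i\in\mathcal J}C_iA^kz$ is a linear function of this tensor. The output at time $k$ has at most $2p$ nonzero entries exactly when all these products vanish. If they vanish for $k<D$, they therefore vanish for all $k$. ∎

**Proof of Lemma 2.** Let $e$ be ambiguous, and split each $\mathcal C_t$ into two sets of size at most $p$. Both $x=e$ and $x=-e$ are admissible trajectories.

Outside $\mathcal C_t$, choose the measurement noise so that both trajectories give zero output. Inside $\mathcal C_t$, use zero noise. For $x=e$, attack the first set so that it reads $-Ce(t)$. For $x=-e$, attack the second set so that it reads $Ce(t)$. The two output sequences coincide, so one of the two errors is at least $\|e(k)\|$.

For the upper bound, let the estimator return the endpoint of any admissible trajectory $x'$ consistent with the measurements. Then $(x-x')/2$ is ambiguous, with $\mathcal C_t$ the union of the two attacked sets. Hence the error is at most $2E$. Both arguments also apply with constant sets. ∎

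**Proof of Lemma 3.** Put $\kappa=\max_{0\le t\le T}\|A^t\|\ge1$. Consider the finitely many matrices $M$ obtained by stacking $C,CA,\dots,CA^T$ and deleting at most $2p$ rows from each block. Let $\sigma\in(0,1]$ be a lower bound on all their nonzero singular values. By hypothesis, $\ker M\subseteq\ker A^T$.

Let $e(0),\dots,e(k)$ be ambiguous for $(\rho A,C)$. If $k<T$, then $\|e(k)\|\le T\kappa\rho^T\le K\rho^T$. Otherwise put $z=e(k-T)$, so that
$$e(k-T+t)=\rho^tA^tz+r_t,\qquad\|r_t\|\le T\kappa\rho^t,\qquad0\le t\le T.$$
Take the matrix $M$ determined by $\mathcal C_{k-T},\dots,\mathcal C_k$. Each block of $Mz$ has norm at most $1+T\kappa\|C\|\le K$, so $\|Mz\|\le K^2$.

The projection $z'$ of $z$ onto $(\ker M)^\perp$ satisfies $\|z'\|\le K^2/\sigma$ and $A^Tz'=A^Tz$. Therefore
$$\|e(k)\|\le\kappa\rho^TK^2/\sigma+T\kappa\rho^T\le2K^3\rho^T/\sigma,$$
and Lemma 2 gives the bound.

For a nonzero integer matrix $M$, the product of the nonzero eigenvalues of $M^\top M$ is a positive integer. Since $\|M\|\le K$, every nonzero singular value is at least $K^{1-n}$.

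For a fixed attacked set, the same rows are deleted from every block. With $T=n-1$, sparse observability gives $\ker M=\{0\}$, and the argument is unchanged. ∎

## Appendix B. Proof of Lemma 4

Let $0\ne z\in\mathcal U$ be hidden. If its orbit is unbounded, take $e(t)=A^tz/\|z\|$. Otherwise take
$$e(t)=\frac{(t+1)A^tz}{\sup_j\|A^jz\|},$$
which is unbounded because $A^tz\not\to0$. In both cases every initial segment is ambiguous. Hence $\gamma_p=\infty$ by Lemma 2.

Conversely, suppose that $\mathcal U$ contains no nonzero hidden vector. Decompose an ambiguous sequence along $\mathcal U$ and the stable subspace. The stable component is bounded by a constant depending only on $A$. The $\mathcal U$-component, divided by a constant depending only on $A,C$, is therefore ambiguous for the system restricted to $\mathcal U$. Lemmas 1–3 bound it uniformly, so $\gamma_p<\infty$.

Finally, let $A,C$ be rational, and suppose that $\mathcal V$ contains a nonzero hidden vector. We find one in $\mathcal U$ by a periodicity argument of the kind used by Poe et al. (2024). By Lemma 1, the hidden vectors of $\mathcal V$ form a finite union of rational subspaces. Let $W\ne\{0\}$ be one of largest dimension.

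The map $A$ is invertible on $\mathcal V$ and preserves hidden vectors. A real subspace contained in a finite union of subspaces lies in one of them, so each $A^kW$ is a member of this finite family. Hence $A^jW=W$ for some $j\ge1$.

The characteristic polynomial of $A^j$ on $W$ is rational and has a root $\lambda^j$ with $\chi_+(\lambda)=0$. It thus has the root $(\lambda')^j$ for every algebraic conjugate $\lambda'$ of $\lambda$. One such conjugate satisfies $|\lambda'|\ge1$. The real or imaginary part of a corresponding eigenvector is a nonzero vector of $W\cap\mathcal U$, and it is hidden. Since $\mathcal U\subseteq\mathcal V$, the two criteria agree. ∎
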